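\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}

\begin{document}

\title{A Complexity Dichotomy for Min-Max Regret over Classes of 0-1 Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-max regret is NP-hard for most classic combinatorial problems, with selection as the best-known exception. We determine how far this exception extends among binary problems with constraints $\pmb{\ell}\le A\pmb{x}\le\pmb{u}$, where $A$ comes from a fixed class of integer matrices, while the bounds and the costs, which may have either sign, are part of the input. The answer depends on one parameter, which we call the exchange number of $A$. If it is bounded on the class, then min-max regret with interval or budgeted uncertainty can be solved in polynomial time. If it is unbounded on a recursively enumerable class that is closed under copying columns, then no polynomial-time algorithm exists even for intervals, unless $\FPT=\Wone$. For such classes and under this assumption, min-max regret is thus tractable exactly if, for some constant $K$, every nominal solution that cannot be improved by changing $K$ variables is optimal. For systems of equations, the same dichotomy holds with the largest $\ell_1$-norm in the Graver basis as the parameter. The polynomial cases include laminar cardinality constraints together with a fixed number of side constraints with bounded coefficients.
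\end{abstract}

\noindent\textbf{Keywords:} min-max regret; budgeted uncertainty; complexity dichotomy; Graver basis; branch-width

\section{Introduction}

\subsection{Motivation}

A decision that is taken before its costs are known can be judged by its regret, the amount by which it loses against the best decision in hindsight. Minimizing the largest regret over a set of scenarios is a standard criterion of robust combinatorial optimization, see the survey \cite{ABV09}. The most common scenario set assigns an interval to each cost. Budgeted sets \cite{BS03} also limit the number of costs that may leave their nominal value.

Most complexity results for this criterion are negative. With intervals, it is NP-hard for shortest paths and spanning trees \cite{AL04} and for assignments \cite{ABV05}. The path problem remains hard on series-parallel graphs \cite{KZ06b}. The midpoint scenario gives a 2-approximation \cite{KZ06a}, and lower bounds on the approximation ratio were recently obtained in \cite{KZ26}. The knapsack version is $\Sigma_2^p$-complete \cite{DW10}, and the same is now known for large families of NP-hard nominal problems \cite{GW23,GOW26}.

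The list of polynomial cases is short. For intervals, it contains selection \cite{Ave01,Con04}, representative selection \cite{DK12}, the global minimum cut problem \cite{ABV08}, and network instances that are close to trivial ones \cite{EMS08}. For budgeted uncertainty, Goerigk and Hartisch \cite{GH21} gave an $O(n^5)$ algorithm for multi-representative selection, where a prescribed number of items is chosen from each part of a partition. They also proved that their more general balanced regret criterion is NP-hard for this problem, and they single out selection as apparently the only type of problem whose regret version is tractable. This raises the question of which property of selection is responsible, and which other problems have it.

In this paper we answer this question for problems that are given by an explicit system of two-sided linear constraints. We fix a class of constraint matrices and leave all other data to the input. Our main assumption on the class is that it allows copies of a column, that is, several items that use the same resources but have different costs. Subject to the conditions stated in Theorem~\ref{th:main}, tractability then depends only on whether the nominal problem has an exact local search neighborhood of constant radius.

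Such a neighborhood makes it easy to evaluate the regret of a given solution. It is less clear why it should help to minimize the regret. Spanning trees, for example, have an exact swap neighborhood and an NP-hard regret problem. We show that, in an explicit linear system, an exact neighborhood for all right-hand sides forces the matrix to have a tree-like structure. Our algorithm uses both properties.

\subsection{Formal Problem Definition}

We write $[n]=\{1,\ldots,n\}$. For $A\in\Z^{m\times n}$ and $\pmb{\ell},\pmb{u}\in\Z^m$, the set of feasible solutions is
\[ \X=\{\pmb{x}\in\{0,1\}^n : \pmb{\ell}\le A\pmb{x}\le\pmb{u}\}\,. \]
Equations and one-sided constraints are special cases. The columns of $A$ are called items. Item $i$ has a nominal cost $\hat{c}_i\in\Q$ and a rational deviation $d_i\ge0$. Nominal costs may be negative, so that maximization problems are included. For an integer budget $\Gamma\ge 0$, let $\Delta(\Gamma)=\{\pmb{\delta}\in\{0,1\}^n:\sum_{i}\delta_i\le\Gamma\}$. The regret of $\pmb{x}\in\X$ is
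\[ \Reg(\pmb{x})=\max_{\pmb{\delta}\in\Delta(\Gamma),\,\pmb{y}\in\X}\ \sum_{i\in[n]}(\hat{c}_i+d_i\delta_i)(x_i-y_i)\,. \]
Interval uncertainty is the case $\Gamma=n$.

Let $\cA$ be a class of integer matrices. In the \emph{min-max regret problem over $\cA$}, we are given $A\in\cA$ together with $\pmb{\ell},\pmb{u},\hat{\pmb{c}},\pmb{d}$ and $\Gamma$. We have to find a solution of minimum regret or report that $\X$ is empty. The order of rows and columns plays no role. We call $\cA$ \emph{closed under copying} if appending a copy of one of its columns to a matrix of $\cA$ gives a matrix of $\cA$.

We write $\pmb{h}\sqsubseteq\pmb{g}$ if every $h_i$ lies between $0$ and $g_i$. An integer vector $\pmb{h}$ is a \emph{part} of $\pmb{g}\in\Z^n$ if
\[ \pmb{h}\sqsubseteq\pmb{g}\qquad\text{and}\qquad A\pmb{h}\sqsubseteq A\pmb{g}\,. \]
A nonzero vector $\pmb{g}\in\Z^n$ is \emph{elementary} if its only parts are $\pmb{0}$ and $\pmb{g}$. The \emph{exchange number} of $A$ is
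\[ \gamma(A)=\max\{\|\pmb{g}\|_1:\pmb{g}\text{ is elementary}\}\,. \]
The pairs $(\pmb{g},A\pmb{g})$ with elementary $\pmb{g}$ form the Graver basis of the matrix $(A,-I)$, which is finite \cite{Gra75,Onn10}. Note that $\gamma(A)$ does not count the slack coordinates $A\pmb{g}$.

As a first example, consider the selection matrix $(1\ \cdots\ 1)$ with $n\ge2$. Its elementary vectors are $\pm\pmb{e}_i$ and $\pmb{e}_i-\pmb{e}_j$, so its exchange number is $2$. For the matrix $(1\ \ k)$, the vector $(k,-1)$ is elementary. For the node-arc incidence matrix of a directed graph, the signed incidence vector of every undirected cycle is elementary. Our main result is the following.

\begin{theorem}\label{th:main}
Let $\cA$ be a recursively enumerable class of integer matrices that is closed under copying, and assume that $\FPT\ne\Wone$. Then the following statements are equivalent.
\begin{enumerate}
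\item[(a)] Min-max regret over $\cA$ with interval uncertainty can be solved in polynomial time.
\item[(b)] Min-max regret over $\cA$ with budgeted uncertainty can be solved in polynomial time.
\item[(c)] The exchange number is bounded on $\cA$.
\item[(d)] There is a constant $K$ such that, for all $A\in\cA$, all bounds and all cost vectors, every feasible solution that cannot be improved by changing at most $K$ variables is optimal for the nominal problem.
\end{enumerate}
The implication from (c) to (a) and (b) holds for every class $\cA$ and needs no complexity assumption.
\end{theorem}

The form of this statement follows Grohe's classification of homomorphism problems \cite{Gro07}. The closest structural result we know is due to Bria\'nski et al.\ \cite{BKKPS22}. They show that a system of equations with bounded Graver norm can be brought to bounded dual tree-depth by row operations, and they use this to solve the nominal problem. Row operations are not available for inequalities, and a chain of nested cardinality constraints has exchange number $2$ but unbounded dual tree-depth. We therefore use branch-width, which Cunningham and Geelen \cite{CG07} applied to nominal integer programs.

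The paper is organized as follows. In Section~\ref{sec:general}, we prove the equivalence of (c) and (d). We then show that a bounded exchange number implies bounded branch-width, and derive the algorithm that proves (b) from (c). Clearly, (b) implies (a). In Section~\ref{sec:hard}, we show that (a) implies (c), which completes the proof of Theorem~\ref{th:main}. We also treat systems of equations and list special cases. Section~\ref{sec:concl} concludes the paper.

\section{Problem Properties and Solution Method}\label{sec:general}

\subsection{Problem Properties}

We begin with two standard facts on Graver bases, see \cite{Onn10}.

\begin{lemma}\label{lem:decomp}
Every $\pmb{h}\in\Z^n$ is a sum of elementary vectors such that the sum of any subfamily of them is a part of $\pmb{h}$. If $\pmb{y},\pmb{y}'\in\X$ and $\pmb{h}'$ is a part of $\pmb{y}'-\pmb{y}$, then $\pmb{y}+\pmb{h}'\in\X$.
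\end{lemma}
\begin{proof}
If $\pmb{h}$ is nonzero and not elementary, then it is the sum of two parts of smaller $\ell_1$-norm. By induction, we obtain elementary summands whose signs agree with those of $\pmb{h}$, and whose images under $A$ have signs that agree with those of $A\pmb{h}$. This gives the first claim. For the second claim, note that $\pmb{y}+\pmb{h}'$ lies componentwise between $\pmb{y}$ and $\pmb{y}'$, and $A(\pmb{y}+\pmb{h}')$ lies between $A\pmb{y}$ and $A\pmb{y}'$.
\end{proof}

\begin{lemma}\label{lem:line}
Suppose that the submatrix of $A$ with a row set $P$, possibly empty, and a column set $S$ has a one-dimensional kernel. Let $\pmb{g}$ be a generator of this kernel with coprime integer entries, extended by zeros. Then $\pmb{g}$ is elementary.
\end{lemma}
\begin{proof}
Any part of $\pmb{g}$ has its support in $S$ and is mapped to zero by the rows in $P$. It thus equals $\lambda\pmb{g}$ with $\lambda\in[0,1]$. As it is integral, $\lambda\in\{0,1\}$.
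\end{proof}

\begin{observation}\label{obs:local}
If $\cA$ is closed under copying, then statements (c) and (d) of Theorem~\ref{th:main} are equivalent.
\end{observation}
\begin{proof}
Let $\gamma(A)\le K$, and let $\pmb{y}'\in\X$ be cheaper than $\pmb{y}\in\X$. Decompose $\pmb{y}'-\pmb{y}$ by Lemma~\ref{lem:decomp}. One of the summands has negative cost. Adding it to $\pmb{y}$ gives a feasible solution and changes at most $K$ variables.

Conversely, let $\pmb{g}$ be elementary for $A\in\cA$ with $\|\pmb{g}\|_1>K$. Form a matrix $A'$ with $\max\{|g_j|,1\}$ copies of each column $j$. Let $\pmb{y}$ consist of the copies with $g_j<0$, which get cost $1$. Let $\pmb{y}'$ consist of the copies with $g_j>0$, which get cost $-1$. All other items get cost $\|\pmb{g}\|_1$, so no solution that uses one of them is cheaper than $\pmb{y}$. As bounds, take the componentwise minimum and maximum of $A'\pmb{y}$ and $A'\pmb{y}'$. Since $\pmb{g}$ is elementary, $\pmb{y}$ and $\pmb{y}'$ are the only feasible solutions that avoid the other items. Hence, $\pmb{y}$ is not optimal, but it cannot be improved by changing at most $K$ variables.
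\end{proof}

For the hardness proof we need elementary vectors that are long on linearly independent columns. Let $\rho(A)$ be the maximum of $\sum_{j\in J}|g_j|$ over all elementary vectors $\pmb{g}$ and all sets $J$ of linearly independent columns. We call $A$ \emph{reduced} if the entries of each nonzero row are coprime. Dividing a row by a positive number does not change which vectors are parts of each other. It therefore changes neither $\gamma(A)$ nor $\rho(A)$.

\begin{lemma}\label{lem:rho}
Let $A\neq0$ be reduced and let $\rho=\rho(A)$. Then all entries of $A$ are at most $\rho!$ in absolute value, and
\[ \rho\le\gamma(A)\le\rho\,(2\rho!+1)^{\rho}\,. \]
\end{lemma}
\begin{proof}
Unit vectors are elementary, so $1\le\rho\le\gamma(A)$. Let $a$ and $b$ be two nonzero entries of one row. By Lemma~\ref{lem:line}, the vector with entries $(b,-a)/\gcd(a,b)$ in their two columns is elementary. A single nonzero column is linearly independent, so $|a|/\gcd(a,b)\le\rho$. Thus, $a$ divides $\rho!\,b$ for every entry $b$ of its row. As these entries are coprime, $a$ divides $\rho!$.

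The claimed upper bound is at least $3$, so let $\pmb{g}$ be elementary with $\|\pmb{g}\|_1\ge3$. Its support contains no zero column $j$, as otherwise $\pmb{e}_j$ or $-\pmb{e}_j$ would be a part. It contains no two equal columns $i,j$ with $g_i>0>g_j$, as otherwise $\pmb{e}_i-\pmb{e}_j$ would be a part. In each set of equal columns, move the sum of the entries of $\pmb{g}$ to one representative. The resulting vector $\pmb{g}'$ has the same norm. It is elementary, because a nontrivial part of $\pmb{g}'$ could be distributed over the equal columns to give a nontrivial part of $\pmb{g}$.

The columns in the support of $\pmb{g}'$ are distinct and nonzero. By the definition of $\rho$, we have $|g'_j|\le\rho$ for each of them, and their rank is at most $\rho$. They are thus determined by their entries in at most $\rho$ rows. Hence, there are at most $(2\rho!+1)^\rho$ of them.
\end{proof}

The next lemma is the usual pigeonhole argument for a single linear constraint. We use it to handle the budget.

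\begin{lemma}\label{lem:group}
Let $b_1,\ldots,b_s$ be integers of absolute value at most $\beta$, where $\beta\ge1$ is an integer, and let $b$ be their sum. Then $[s]$ can be partitioned into groups of size at most $2\beta$ such that the sum of each group lies between $0$ and $b$.
\end{lemma}
\begin{proof}
By symmetry, let $b\ge0$. Take a partition into nonempty groups with nonnegative sums that has as many groups as possible. All group sums are then at most $b$, and no group $G$ can be split into two nonempty sets with nonnegative sums.

Order $G$ as follows. If the current partial sum is positive, continue with a negative number. One is left, as otherwise $G$ could be split at this point. If the partial sum is not positive, continue with a nonnegative number. One is left, as the sum of $G$ is nonnegative. All partial sums then lie in $\{1-\beta,\ldots,\beta\}$. If $|G|>2\beta$, then two of the partial sums of lengths $0,\ldots,|G|-1$ are equal. The numbers between them form a nonempty proper subset of $G$ with sum zero, a contradiction.
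\end{proof}

We now turn to the adversarial problem. As observed in \cite{GH21}, the adversary gains nothing by raising the cost of an item that it packs itself, since $d_i(x_i-1)\le0$. Hence, $\Reg(\pmb{x})=\max_{\pmb{z}\in\cZ}f(\pmb{x},\pmb{z})$, where $\pmb{z}=(\pmb{y},\pmb{\delta})$ and
\begin{align*}
\cZ&=\{(\pmb{y},\pmb{\delta})\in\X\times\Delta(\Gamma):\pmb{y}+\pmb{\delta}\le\pmb{1}\}\,,\\
f(\pmb{x},\pmb{z})&=\sum_{i\in[n]}\big(\hat{c}_i(x_i-y_i)+d_ix_i\delta_i\big)\,.
\end{align*}
We say that $\pmb{z}$ and $\pmb{z}'$ differ in item $i$ if $(y_i,\delta_i)\ne(y'_i,\delta'_i)$. For the rest of Section~\ref{sec:general}, $\gamma\ge1$ is a fixed integer with $\gamma(A)\le\gamma$.

\begin{lemma}\label{lem:adv}
If $\pmb{z}\in\cZ$ does not maximize $f(\pmb{x},\cdot)$ over $\cZ$, then there is a better element of $\cZ$ that differs from $\pmb{z}$ in at most $2\gamma^2$ items.
\end{lemma}
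\begin{proof}
Let $\pmb{z}'=(\pmb{y}',\pmb{\delta}')\in\cZ$ be better than $\pmb{z}$. Decompose $\pmb{y}'-\pmb{y}$ by Lemma~\ref{lem:decomp}. As its entries lie in $\{-1,0,1\}$, the summands have disjoint supports. These supports, together with the singletons $\{i\}$ with $y_i=y'_i$ and $\delta_i\ne\delta'_i$, partition the items in which $\pmb{z}$ and $\pmb{z}'$ differ into blocks of size at most $\gamma$.

Switching from $\pmb{z}$ to $\pmb{z}'$ on any union of blocks preserves the conditions $\pmb{y}\in\X$ and $\pmb{y}+\pmb{\delta}\le\pmb{1}$. Switching on one block changes $\sum_i\delta_i$ by at most $\gamma$. Apply Lemma~\ref{lem:group} to these changes. We obtain groups of at most $2\gamma$ blocks such that switching on one group leaves the used budget between $\sum_i\delta_i$ and $\sum_i\delta'_i$. Each group thus gives an element of $\cZ$. The changes of $f$ over all groups add up to $f(\pmb{x},\pmb{z}')-f(\pmb{x},\pmb{z})>0$, so one of them is positive.
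\end{proof}

\subsection{Structure of the Constraint Matrix}

We use basic matroid terminology, see \cite{Oxl11}. In a matroid with ground set $E$ and rank function $r$, let $\lambda(Y)=r(Y)+r(E\setminus Y)-r(E)$. The matroid has branch-width at most $\omega$ if there is a rooted binary tree whose leaves correspond to the elements of $E$, such that $\lambda(Y)\le\omega$ whenever $Y$ is the set of leaves below a node. We rely on two results.
\begin{itemize}
\item For every finite field and every planar graph $G$, there is an $\omega$ such that every matroid that is representable over this field and has branch-width larger than $\omega$ has the cycle matroid $M(G)$ as a minor \cite{GGW07}. The theorem is stated there for grids. Every planar graph, with parallel edges allowed, is a minor of a grid.
\item For a fixed finite field and fixed $\omega$, a tree as above can be found in polynomial time for a matroid that is given by a matrix over this field, if such a tree exists \cite{HO08}.
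\end{itemize}
Let $\alpha=\gamma!$, and fix a prime $q>2\gamma\alpha$. By Lemma~\ref{lem:rho}, the entries of a reduced matrix with $\gamma(A)\le\gamma$ are at most $\alpha$ in absolute value.

\begin{theorem}\label{th:width}
There is a number $\omega$, depending only on $\gamma$, such that for every reduced matrix $A$ with $\gamma(A)\le\gamma$, the column matroid of $(I,A)$ over $\GF(q)$ has branch-width at most $\omega$.
\end{theorem}
\begin{proof}
Let $M$ be the column matroid of $(I,A)$ over $\Q$. Its elements are the $m$ unit columns and the $n$ items.

\emph{Step 1: $M$ is also the column matroid over $\GF(q)$.} Over any field, the bases correspond to the nonsingular square submatrices of $A$. It thus suffices to show that a square submatrix $Q$ that is nonsingular over $\Q$ remains so modulo $q$. The column of $Q^{-1}$ that belongs to row $r$ spans the kernel of $Q$ without row $r$. By Lemma~\ref{lem:line}, it equals $\pmb{g}/(A\pmb{g})_r$, restricted to the columns of $Q$, for an elementary vector $\pmb{g}$. We have $0<|(A\pmb{g})_r|\le\gamma\alpha<q$. So no denominator in $Q^{-1}$ is divisible by $q$, and $Q$ is invertible modulo $q$.

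\emph{Step 2: Every circuit of $M$ contains at most $\gamma$ items.} Let $S$ be the set of items of a circuit, and let $P$ be the set of rows whose unit columns are not in the circuit. The kernel vectors of $(I,A)$ have the form $(-A\pmb{h},\pmb{h})$. Those with support in the circuit form a line. Hence, the submatrix of $A$ with rows $P$ and columns $S$ has a one-dimensional kernel, whose generator has support $S$. By Lemma~\ref{lem:line}, $|S|\le\gamma$.

\emph{Step 3: $M$ excludes a planar graph.} Let $t=2\gamma+1$. Let $G$ be a cycle of length $t$ in which every edge is doubled, with parallel pairs $\{e_j,e'_j\}$ for $j\in[t]$ and edge set $F$. Suppose that $M(G)$ is obtained from $M$ by contracting a set $C$ and deleting further elements. We may assume that $C$ is independent.

Let $U$ be the space of rational kernel vectors of $(I,A)$ with support in $C\cup F$. Restriction to $F$ is injective on $U$, as $C$ is independent. Its image is the kernel of a matrix that represents $M(G)$. Hence, every cycle of $G$ is the support on $F$ of some $\pmb{w}\in U$. Moreover, the full support of any such $\pmb{w}$ is a circuit of $M$. Indeed, a kernel vector with support inside that of $\pmb{w}$ lies in $U$ and agrees on $F$ with a multiple of $\pmb{w}$, so it is that multiple.

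Choose $\pmb{w}^0\in U$ for the cycle $\{e_1,\ldots,e_t\}$. For $j\in[t]$, choose $\pmb{w}^j\in U$ for the cycle $\{e_j,e'_j\}$, scaled so that $\pmb{w}^0+\pmb{w}^j$ vanishes on $e_j$. For $S\subseteq[t]$, let
\[ \pmb{w}^S=\pmb{w}^0+\sum_{j\in S}\pmb{w}^j\,. \]
The support of $\pmb{w}^S$ on $F$ contains exactly one edge of each pair, so it is a cycle of $G$. Thus, the support of $\pmb{w}^S$ is a circuit of $M$.

The vectors $\pmb{w}^1,\ldots,\pmb{w}^t$ are linearly independent, and a kernel vector of $(I,A)$ is determined by its entries on the items. So there are at least $t$ items on which some $\pmb{w}^j$ with $j\in[t]$ is nonzero. For such an item, adding $j$ to $S$ or removing it changes the entry of $\pmb{w}^S$. This entry is therefore nonzero for at least half of all sets $S$. By averaging, some $\pmb{w}^S$ is nonzero on at least $t/2>\gamma$ items, which contradicts Step~2.

Thus, $M$ is representable over $\GF(q)$ and has no $M(G)$-minor. As $q$ and the planar graph $G$ depend only on $\gamma$, the claim follows from \cite{GGW07}.
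\end{proof}

We use the tree to summarize partial solutions. What matters is that the summary has constant length and changes little when one variable changes.

\begin{lemma}\label{lem:label}
Let $A$ be reduced with $\gamma(A)\le\gamma$, and let $L=3q^\omega$. In polynomial time, we can construct a rooted binary tree with $m+n$ leaves, $n$ of which correspond to the items, with the following property. For each node $v$, with set $E_v$ of items below it, every $\pmb{x}\in\{0,1\}^{E_v}$ has a label $\sigma_v(\pmb{x})$ that consists of at most $L$ integers, such that:
\begin{enumerate}
\item[(i)] Changing one entry of $\pmb{x}$ changes each entry of $\sigma_v(\pmb{x})$ by at most $\alpha$.
\item[(ii)] Labels at leaves can be computed in polynomial time. At an inner node, $\sigma_v(\pmb{x})$ can be computed in polynomial time from the labels of the restrictions of $\pmb{x}$ at the two children.
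\item[(iii)] The label at the root determines whether $\pmb{x}\in\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Compute a tree of width at most $\omega$ for the matroid of Theorem~\ref{th:width}. Let $R_v$ be the set of rows whose unit columns lie below $v$, and write bars for complements. With ranks taken over $\GF(q)$, the elements below $v$ have rank $|R_v|+\rk A[\bar{R}_v,E_v]$. The other elements have rank $|\bar{R}_v|+\rk A[R_v,\bar{E}_v]$. Therefore,
\[ \rk A[\bar{R}_v,E_v]+\rk A[R_v,\bar{E}_v]\le\omega\,. \]
So each of these two submatrices has at most $q^\omega$ distinct rows modulo $q$. As $q>2\alpha$, the same holds over the integers.

Partition $\bar{R}_v$ into \emph{outer classes} of rows that agree on $E_v$. Partition $R_v$ into \emph{inner classes} of rows that agree on $\bar{E}_v$. For $\pmb{x}\in\{0,1\}^{E_v}$, let $a_r(\pmb{x})=\sum_{i\in E_v}A_{ri}x_i$. The label $\sigma_v(\pmb{x})$ lists the common value $a_r(\pmb{x})$ of each outer class. For each inner class $P$, it lists
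\[ \max_{r\in P}\big(\ell_r-a_r(\pmb{x})\big)\qquad\text{and}\qquad\min_{r\in P}\big(u_r-a_r(\pmb{x})\big)\,. \]
Property (i) is immediate. At the root, all rows form one inner class, and $\pmb{x}\in\X$ holds if and only if the maximum is at most $0$ and the minimum is at least $0$. This gives (iii).

For (ii), let $v$ have children $v'$ and $v''$, and let $\pmb{x}=(\pmb{x}',\pmb{x}'')$. A row $r\in\bar{R}_v$ lies in an outer class at both children, so $a_r(\pmb{x})=a_r(\pmb{x}')+a_r(\pmb{x}'')$ can be read from their labels. Now let $P'$ be an inner class at $v'$. Its rows agree on $E_{v''}$, so they lie in one outer class at $v''$, and their common value $a_r(\pmb{x}'')$ is known. Subtracting this value from the two numbers stored for $P'$ gives the maximum and the minimum over $P'$ with respect to $\pmb{x}$. The same applies with the children exchanged. Every inner class at $v$ is a union of inner classes of the children, so it remains to take maxima and minima.
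\end{proof}

\subsection{Solution Method}

Compact formulations of regret problems usually replace the adversarial problem by its linear programming dual, as in \cite{GH21}. This is not possible here in general, since the relaxation need not be integral. Instead, we choose the solution and the adversary's response together, and use Lemma~\ref{lem:adv} to verify that the response is optimal.

\begin{theorem}\label{th:alg}
For every fixed $\gamma$, the min-max regret problem with budgeted uncertainty can be solved in polynomial time on all instances with $\gamma(A)\le\gamma$. The budget $\Gamma$ may be part of the input.
\end{theorem}
\begin{proof}
Divide each nonzero row by the greatest common divisor of its entries, and round its bounds inwards. Then apply Lemma~\ref{lem:label}. Let $K=2\gamma^2$.

A \emph{configuration} at node $v$ is a pair $(\pmb{x},\pmb{z})$ with $\pmb{z}=(\pmb{y},\pmb{\delta})$, where $\pmb{x},\pmb{y},\pmb{\delta}\in\{0,1\}^{E_v}$ and $\pmb{y}+\pmb{\delta}\le\pmb{1}$. Its \emph{value} $f_v(\pmb{x},\pmb{z})$ is the sum of the terms of $f$ with $i\in E_v$. We set
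\[ \tau_v(\pmb{z})=\Big(\sigma_v(\pmb{y}),\ \sum_{i\in E_v}\delta_i\Big)\,. \]
This pair can be computed from the corresponding pairs at the children. At the root, it determines whether $\pmb{z}\in\cZ$. For $j\in\{0,\ldots,K\}$ and each possible pair $\tau$, let
\[ \varphi(j,\tau)=\max_{\pmb{z}'}\big(f_v(\pmb{x},\pmb{z}')-f_v(\pmb{x},\pmb{z})\big)\,. \]
The maximum is taken over all configurations $(\pmb{x},\pmb{z}')$ at $v$ such that $\tau_v(\pmb{z}')=\tau$ and $\pmb{z}'$ differs from $\pmb{z}$ in exactly $j$ items. It is $-\infty$ if there is none. The \emph{signature} of $(\pmb{x},\pmb{z})$ is the triple $(\sigma_v(\pmb{x}),\tau_v(\pmb{z}),\varphi)$.

\emph{There are polynomially many signatures.} By Lemma~\ref{lem:label}(i), there are at most $(2\alpha n+1)^L$ labels at $v$. Once $\tau_v(\pmb{z})$ is fixed, the same property shows that the finite entries of $\varphi$ are confined to a set of at most
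\[ N=(K+1)(2\alpha K+1)^L(2K+1) \]
positions. This number is a constant. Each finite entry is a sum of at most $K$ numbers from the set $\{0,\pm\hat{c}_i,\pm d_i,\pm(\hat{c}_i+d_i):i\in[n]\}$. Hence, the number of signatures at $v$ is at most
\[ (2\alpha n+1)^{2L}\,(n+1)\,\big((6n+1)^K+1\big)^N\,. \]

\emph{Signatures can be combined.} A configuration at an inner node is an arbitrary pair of configurations at its children, and its value is the sum of their values. Let $\varphi'$ and $\varphi''$ be their tables. Then $\varphi(j,\tau)$ is the maximum of $\varphi'(j',\tau')+\varphi''(j'',\tau'')$ over all $j'+j''=j$ and all $\tau',\tau''$ that combine to $\tau$. So the signature at $v$ can be computed in polynomial time from the two signatures at the children.

We process the tree from the leaves to the root. At each node, we keep one configuration of minimum value for every signature that occurs. At a leaf, there are at most six configurations. At an inner node, we try all pairs of configurations that were kept at the children. This is correct, since replacing the configuration at a child by one with the same signature and no larger value preserves the signature at the parent and does not increase its value.

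\emph{The root.} We accept a signature at the root if its first two components show that $\pmb{x}\in\X$ and $\pmb{z}\in\cZ$, and if $\varphi(j,\tau)\le0$ for all $j$ and all $\tau$ that indicate membership in $\cZ$. By Lemma~\ref{lem:adv}, a configuration has an accepted signature if and only if $\pmb{x}\in\X$ and $\pmb{z}$ maximizes $f(\pmb{x},\cdot)$ over $\cZ$. Its value is then $\Reg(\pmb{x})$. Every $\pmb{x}\in\X$ occurs in such a configuration. Thus, $\X$ is empty if no signature is accepted. Otherwise, an accepted configuration of minimum value gives a solution of minimum regret.
\end{proof}

The degree of this polynomial is very large, and the algorithm is not meant for practical use. Corollary~\ref{cor:xp} shows that the degree has to depend on $\gamma$, unless $\FPT=\Wone$.

\section{Hardness and Special Cases}\label{sec:hard}

\subsection{Problem Hardness}

In this subsection we use interval uncertainty and write $[c^-_i,c^+_i]=[\hat{c}_i,\hat{c}_i+d_i]$. We identify solutions with sets of items and write $c(Y)=\sum_{i\in Y}c_i$. The regret is then
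\[ \Reg(\pmb{x})=\max_{\pmb{y}\in\X}\big(c^+(\pmb{x}\setminus\pmb{y})-c^-(\pmb{y}\setminus\pmb{x})\big)\,. \]
It is attained in the scenario that is $c^+$ on $\pmb{x}$ and $c^-$ elsewhere.

We reduce from the following version of \textsc{$k$-Sum}. We are given disjoint nonempty sets $V_1,\ldots,V_k$ with union $V$, positive integer weights $w_i$ for $i\in V$, and a positive integer $T$, all numbers in binary. It is guaranteed that any $k$ elements of $V$ with total weight $T$, repetitions allowed, include one element of each set. The question is whether such $k$ elements exist. Adding a duplicate of an element to its set preserves both the guarantee and the answer. The next lemma is a standard variant of a result in \cite{DF95}.

\begin{lemma}\label{lem:ksum}
\textsc{$k$-Sum} is $\Wone$-hard with parameter $k$.
\end{lemma}
\begin{proof}
Consider a graph on the vertices $1,\ldots,N$, each of which has one of $\kappa$ colors. Deciding whether there is a clique with one vertex of each color is $\Wone$-hard with parameter $\kappa$ \cite{FHRV09}. We form $k=\kappa+\binom{\kappa}{2}$ sets: the vertices of each color, and the edges between each pair of colors. We may assume that none is empty.

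Weights are written in base $kN+1$. There is one marker digit for each set, and one digit for each ordered pair $(a,b)$ of distinct colors. Every element has a $1$ in the marker digit of its set. A vertex $i$ of color $a$ has the value $i$ in all digits $(a,b)$. An edge between $i$ of color $a$ and $j$ of color $b$ has $N-i$ in digit $(a,b)$ and $N-j$ in digit $(b,a)$. All other digits are zero. The target $T$ has $1$ in each marker digit and $N$ in each other digit.

No carries occur in a sum of $k$ weights. Hence, $k$ elements have weight $T$ if and only if there is one from each set and each chosen edge joins the chosen vertices of its two colors.
\end{proof}

The idea of the reduction is as follows. An elementary vector gives the adversary two options with nothing in between. The decision maker leaves $k$ items of her choice unpacked. One option punishes her if their weight is below $T$, and the other if it is above $T$.

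\begin{lemma}\label{lem:red}
Let $\pmb{g}$ be elementary for an integer matrix $B$, and let $J$ be a set of linearly independent columns of $B$ with $\sum_{j\in J}|g_j|\ge k$. From an instance of \textsc{$k$-Sum}, we can construct a number $R$ and a feasible instance of min-max regret with interval uncertainty, whose matrix arises from $B$ by copying columns, such that:
\begin{enumerate}
\item[(i)] If the \textsc{$k$-Sum} instance has a solution, then some feasible $\pmb{x}$ has $\Reg(\pmb{x})\le R$.
\item[(ii)] From any feasible $\pmb{x}$ with $\Reg(\pmb{x})\le R$, we can read off a solution of the \textsc{$k$-Sum} instance.
\end{enumerate}
The construction takes polynomial time up to a factor that is a computable function of $B$ and $\pmb{g}$. If $B\pmb{g}=\pmb{0}$, then all constraints are equations.
\end{lemma}
\begin{proof}
\emph{Preparations.} We may assume that $\pmb{g}\ge\pmb{0}$. Otherwise, negate the columns with $g_j<0$ and the corresponding entries of $\pmb{g}$, and carry out the construction. Afterwards, substitute $1-x_i$ for $x_i$ on all copies of these columns, shift the bounds accordingly, and replace their intervals $[c^-_i,c^+_i]$ by $[-c^+_i,-c^-_i]$. This restores the columns of $B$ and preserves all regrets.

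After shrinking $J$ and renumbering the columns, we have $J=[s]$ and integers $1\le k_j\le g_j$ for $j\in J$ with $\sum_{j\in J}k_j=k$. Consider all integer vectors $\pmb{h}$ with support in $J$ and $B\pmb{h}\sqsubseteq B\pmb{g}$. This set contains $\pmb{0}$. It is finite and computable, since the columns in $J$ are linearly independent. Let $\pmb{h}^*$ be its lexicographically smallest element. By adding duplicates, we may assume that $|V_a|>\|\pmb{h}^*\|_\infty$ for all $a\in[k]$.

\emph{Construction.} We call the columns of $B$ types. Distribute the sets $V_1,\ldots,V_k$ over the types in $J$, such that type $j$ receives $k_j$ sets. Let $n_j$ be the total number of elements in these sets. For $j\notin J$, set $n_j=k_j=0$. Define
\[ p_j=n_j-k_j-h^*_j\,. \]
Then $p_j\ge0$ for $j\in J$, and $p_j=0$ for $j\notin J$. We further set
\begin{align*}
W&=T+w(V)\,, & W_j&=(|V|+1)^{s-j}\,W\quad(j\in J)\,,\\
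R&=\sum_{j\in J}W_j(n_j-k_j)+\frac{w(V)-T}{2}+W\sum_{j\in J}p_j\,, & H&=|R|+(|V|+1)W\,.
\end{align*}
The items are given in Table~\ref{tab:items}. An item of type $j$ is a copy of column $j$. The idle items only ensure that every column of $B$ occurs. We identify the regular items with $V$, and write $D$ for the set of decoys and $F$ for the set of fillers.

\begin{table}[htb]
\centering
\caption{Items of type $j$ in the reduction.\label{tab:items}}
\begin{tabular}{llll}
\toprule
kind & number of items & $c^-$ & $c^+$\\\midrule
regular & one for each $i\in V$ of type $j$ & $T/k-w_i$ & $W_j+w_i/2$\\
decoy & $p_j$ & $-W$ & $H$\\
filler & $g_j-k_j$ & $0$ & $H$\\
idle & $1$ & $H$ & $H$\\\bottomrule
\end{tabular}
\end{table}

For a set $\pmb{x}$ of items, let $\nu_j(\pmb{x})$ be the number of its items of type $j$. We use the bounds $\pmb{\ell}=B\pmb{p}+\min\{\pmb{0},B\pmb{g}\}$ and $\pmb{u}=B\pmb{p}+\max\{\pmb{0},B\pmb{g}\}$, taken componentwise. Hence, $\pmb{x}$ is feasible if and only if
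\[ B(\pmb{\nu}(\pmb{x})-\pmb{p})\sqsubseteq B\pmb{g}\,. \]
Call $S\subseteq V$ \emph{admissible} if it contains exactly $k_j$ items of each type $j$. Admissible sets exist and have $k$ elements. For admissible $S$, the three sets
\[ V\setminus S\,,\qquad D\,,\qquad D\cup F\cup S \]
are feasible, as their count vectors are $\pmb{p}+\pmb{h}^*$, $\pmb{p}$ and $\pmb{p}+\pmb{g}$, respectively. Moreover,
\begin{equation}\label{eq:upper}
c^+(V\setminus S)+W|D|=R+\frac{T-w(S)}{2}\,.
\end{equation}

\emph{Proof of (i).} Let $S$ be a solution of the \textsc{$k$-Sum} instance. It contains one element of each set $V_a$, so it is admissible. Let $\pmb{x}=V\setminus S$, and consider the scenario that is $c^+$ on $\pmb{x}$ and $c^-$ elsewhere. By \eqref{eq:upper}, it suffices to show that every feasible $\pmb{y}$ costs at least $-W|D|$ in this scenario.

Apart from the decoys, only items of $S$ can have negative costs, and together they contribute at least $-W$. Idle items and items of $\pmb{x}$ cost at least $W$ each. So the claim holds if $\pmb{y}$ misses a decoy, or if it contains an idle item or an item of $\pmb{x}$.

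In the remaining case, we have $D\subseteq\pmb{y}\subseteq D\cup F\cup S$, and thus $\pmb{0}\le\pmb{\nu}(\pmb{y})-\pmb{p}\le\pmb{g}$. As $\pmb{y}$ is feasible, $\pmb{\nu}(\pmb{y})-\pmb{p}$ is a part of $\pmb{g}$. Since $\pmb{g}$ is elementary, $\pmb{y}$ equals $D$ or $D\cup F\cup S$. Both sets cost $-W|D|$, because $c^-(S)=T-w(S)=0$.

\emph{Proof of (ii).} Let $\pmb{x}$ be feasible with $\Reg(\pmb{x})\le R$. We proceed in three steps.
\begin{enumerate}
\item \textit{The solution contains only regular items.} Otherwise, compare it with $\pmb{y}=V\setminus S'$ for any admissible $S'$. All upper costs are nonnegative, and the lower cost of a regular item is at most $W$. Hence, $\Reg(\pmb{x})\ge H-|V|W>R$.

\item \textit{The set $S=V\setminus\pmb{x}$ is admissible.} By the first step, $\pmb{\nu}(\pmb{x})-\pmb{p}$ has its support in $J$. If it differs from $\pmb{h}^*$, then it is lexicographically larger. Let $j$ be the first index where the two differ. In the sum $\sum_{j'\in J}W_{j'}\nu_{j'}(\pmb{x})$, this index gains at least $W_j$ compared with the counts $n_{j'}-k_{j'}$. If $j<s$, the later indices together lose at most $|V|W_{j+1}=W_j-W_{j+1}$. So the net gain is at least $W$. Comparing $\pmb{x}$ with $\pmb{y}=D$ now gives
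\[ \Reg(\pmb{x})\ge\sum_{j'\in J}W_{j'}(n_{j'}-k_{j'})+W+W|D|>R\,, \]
a contradiction. Thus, $\pmb{\nu}(\pmb{x})=\pmb{p}+\pmb{h}^*$, which means that $S$ is admissible.

\item \textit{The set $S$ has weight $T$.} Both $D$ and $D\cup F\cup S$ are feasible and disjoint from $\pmb{x}$. Their lower costs are $-W|D|$ and $-W|D|+T-w(S)$. With \eqref{eq:upper}, we obtain
\[ \Reg(\pmb{x})\ge R+\max\Big\{\frac{T-w(S)}{2},\ \frac{w(S)-T}{2}\Big\}\,. \]
Hence, $w(S)=T$.
\end{enumerate}
So $S$ is a solution of the \textsc{$k$-Sum} instance.

Finally, the number of items exceeds $2|V|$ by at most a computable function of $B$ and $\pmb{g}$, and the same function bounds $s$. This gives the claimed running time.
\end{proof}

\begin{theorem}\label{th:hard}
Let $\cA$ be recursively enumerable and closed under copying, and let the exchange number be unbounded on $\cA$. If min-max regret over $\cA$ with interval uncertainty can be solved in polynomial time, then $\FPT=\Wone$.
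\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rho}, $\rho$ is unbounded on $\cA$. So for every $k$, there is a triple $(B,\pmb{g},J)$ as in Lemma~\ref{lem:red} with $B\in\cA$. Whether a given triple has the required properties can be checked by a finite search. By enumerating all triples with $B\in\cA$, we thus find one in a time that depends only on $k$.

Given an instance of \textsc{$k$-Sum}, we apply Lemma~\ref{lem:red}. The resulting matrix lies in $\cA$. We compute a solution of minimum regret, and test whether the regular items that it leaves out (after undoing the sign changes) are $k$ elements of weight $T$. By (i) and (ii), this happens if and only if the instance has a solution. Hence, \textsc{$k$-Sum} is fixed-parameter tractable, and the claim follows from Lemma~\ref{lem:ksum}.
\end{proof}

Observation~\ref{obs:local} and Theorems~\ref{th:alg} and~\ref{th:hard} together prove Theorem~\ref{th:main}. We do not claim NP-hardness in Theorem~\ref{th:hard}, as the smallest suitable matrix in $\cA$ may be much larger than any polynomial in $k$.

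\subsection{Equations and Special Cases}

The following rules give many classes with bounded exchange number. A family of sets is laminar if any two of its members are disjoint or nested. A matrix without rows has exchange number $1$.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(i)] If the rows of $A$ are the incidence vectors of a laminar family, then $\gamma(A)\le2$.
\item[(ii)] The exchange number of a block-diagonal matrix is the largest exchange number of its blocks.
\item[(iii)] If $A'$ arises from $A$ by adding an integer row with entries of absolute value at most an integer $a\ge1$, then $\gamma(A')\le2a\,\gamma(A)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\pmb{g}$ be elementary. If no member of the family contains both a positive and a negative entry of $\pmb{g}$, then $\operatorname{sign}(g_i)\pmb{e}_i$ is a part of $\pmb{g}$ for any $i$ in its support. Otherwise, take a minimal member that contains indices $i,j$ with $g_i>0>g_j$. A member that contains only one of these two indices is smaller, so $\pmb{g}$ has only one sign on it. Hence, $\pmb{e}_i-\pmb{e}_j$ is a part of $\pmb{g}$. In both cases, $\|\pmb{g}\|_1\le2$.

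(ii) The restriction of a vector to one block is a part of it. So the elementary vectors are those of the blocks, extended by zeros.

(iii) Let $\pmb{g}$ be elementary for $A'$, and decompose it with respect to $A$ by Lemma~\ref{lem:decomp}. The new row takes a value of at most $a\gamma(A)$ in absolute terms on each summand. Lemma~\ref{lem:group} gives a group of at most $2a\gamma(A)$ summands whose sum is a nonzero part of $\pmb{g}$ with respect to $A'$. This sum equals $\pmb{g}$.
\end{proof}

\begin{corollary}\label{cor:pos}
Fix integers $r$ and $a$. Min-max regret with budgeted uncertainty can be solved in polynomial time for the following constraint matrices with integer entries of absolute value at most $a$:
\begin{enumerate}
\item[(i)] incidence matrices of laminar families with at most $r$ additional rows;
\item[(ii)] block-diagonal matrices with at most $r$ rows per block, with at most $r$ additional linking rows.
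\end{enumerate}
\end{corollary}

Case (i) contains multi-representative selection. It also contains the choice of the late jobs among unit-time jobs with deadlines and uncertain weights, where the constraints form a chain. Case (ii) contains binary $n$-fold programs with fixed blocks, and knapsack problems with a fixed number of constraints and bounded weights. The dependence on the constants cannot be moved out of the exponent.

\begin{corollary}\label{cor:xp}
Min-max regret with interval uncertainty, subject to a single equation with coefficients in $\{1,k\}$, is $\Wone$-hard with parameter $k$. In particular, the general problem is not fixed-parameter tractable in $\gamma(A)$, unless $\FPT=\Wone$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:red} with $B=(1\ \ k)$, $\pmb{g}=(k,-1)$ and $J=\{1\}$. By Lemma~\ref{lem:rules}(iii), the resulting matrix has exchange number at most $2k$.
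\end{proof}

If all constraints are required to be equations, then more classes become tractable, since row operations are available. Let $g_1(A)$ be the largest $\ell_1$-norm in the Graver basis of $A$. This is the largest norm of an elementary vector with $A\pmb{g}=\pmb{0}$, or $0$ if there is none.

\begin{theorem}\label{th:eq}
Consider min-max regret over $\cA$, restricted to instances with $\pmb{\ell}=\pmb{u}$. If $g_1$ is bounded on $\cA$, then the problem with budgeted uncertainty can be solved in polynomial time. If $g_1$ is unbounded on $\cA$, and $\cA$ is recursively enumerable and closed under copying, then the problem with interval uncertainty cannot be solved in polynomial time, unless $\FPT=\Wone$.
\end{theorem}
\begin{proof}
A circuit of $A$ is a nonzero kernel vector with minimal support and coprime integer entries. We use two results of Bria\'nski et al.\ \cite[Theorems 4, 5 and 8]{BKKPS22} on matrices with nontrivial kernel. First, $g_1(A)$ is bounded by a function of the largest $\ell_1$-norm of a circuit. Second, if $g_1(A)$ is at most a constant, then we can compute in polynomial time a row-equivalent rational matrix whose dual tree-depth, numerators and denominators are bounded by constants.

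Let $g_1$ be bounded. If the kernel is trivial, then there is at most one solution, which is found by Gaussian elimination. Otherwise, we pass to the row-equivalent matrix $A'$ and scale it to have bounded integer entries. The new right-hand side is $A'\pmb{x}^0$ for any rational solution $\pmb{x}^0$ of the original system. If there is no such solution, or if $A'\pmb{x}^0$ is not integral, then $\X$ is empty. Up to permutations and zero columns, a matrix of dual tree-depth at most $t$ is block-diagonal, where each block arises by adding one row to a matrix of dual tree-depth at most $t-1$. Depth $0$ means that there are no rows. By Lemma~\ref{lem:rules} and induction on $t$, $\gamma(A')$ is bounded. So Theorem~\ref{th:alg} applies.

Let $g_1$ be unbounded. For every $k\ge1$, some $B\in\cA$ then has a circuit $\pmb{g}$ with $\|\pmb{g}\|_1\ge2k$. It is elementary by Lemma~\ref{lem:line}, and its support has at least two elements. Remove an index with smallest $|g_j|$ from the support. This leaves a linearly independent set $J$ with $\sum_{j\in J}|g_j|\ge k$. As $B\pmb{g}=\pmb{0}$, Lemma~\ref{lem:red} produces a system of equations, and we conclude as in the proof of Theorem~\ref{th:hard}.
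\end{proof}

The Graver basis of a node-arc incidence matrix consists of the signed incidence vectors of the undirected cycles, and copying a column adds a parallel arc. This gives a classification for network flows.

\begin{corollary}\label{cor:flow}
Assume that $\FPT\neq\Wone$. Consider a recursively enumerable class of directed graphs that is closed under adding parallel arcs. Min-max regret for 0-1 flows with given node balances and costs of either sign, under interval or budgeted uncertainty, can be solved in polynomial time on this class if and only if the cycles of the underlying undirected graphs have bounded length.
\end{corollary}

We close with two remarks on the assumptions. Without closure under copying, the hardness part of Theorem~\ref{th:eq} fails: the flow problem on a single cycle has at most two feasible solutions, however long the cycle is.

Costs of both signs are needed as well. Take the matrices with rows $\pmb{e}_j-\pmb{e}_{j+1}$ and close this class under copying. The all-ones vector is elementary for the original matrices, so the exchange number is unbounded. However, the feasible count vectors are described by difference constraints and have a least element, which can be found in polynomial time. If all costs are nonnegative, both players can restrict themselves to these counts. The problem then becomes multi-representative selection, which is polynomial.

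\section{Conclusions}\label{sec:concl}

We asked what makes min-max regret tractable for selection problems. For two-sided 0-1 linear programs over recursively enumerable classes that are closed under copying, with costs of either sign and assuming $\FPT\neq\Wone$, the answer is that solutions can be improved by exchanges of bounded size. This condition is sufficient because it forces bounded branch-width, which lets a dynamic program verify the adversary's best response. It is necessary because one long elementary vector suffices to encode \textsc{$k$-Sum}. Interval and budgeted uncertainty have the same tractable classes.

Balanced regret behaves differently. Every class that is closed under copying and contains a nonzero matrix can express the selection problem, by using copies of one nonzero column and making all other items prohibitively expensive. By \cite{GH21}, balanced regret is therefore NP-hard on all such classes, including those that are tractable for the classic criterion.

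Several questions remain. Our algorithm applies to one-sided systems and to nonnegative costs, but we have no matching lower bound when the input is restricted in either way. It is also open whether the grid theorem in the proof of Theorem~\ref{th:width} can be replaced by a direct argument with a moderate bound, and which of the hard classes admit approximation schemes.

\end{document}
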